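# The Limits of Geodesic Dimensionality Reduction on Ellipsoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Agarwal, Phillips and Venkatasubramanian showed that $n$ points on a sphere can be mapped to a sphere of dimension $O(\varepsilon^{-2}\log n)$ with geodesic distortion $1+\varepsilon$. We show that this guarantee fails when spheres are replaced by ellipsoids. For every fixed $D<\pi/2$ there are $n$ points on an ellipsoid, of aspect ratio exponential in $n$, such that any ellipsoid in which they embed with distortion $D$ has dimension $\Omega(n)$. The constant $\pi/2$ is sharp for ellipsoids whose shortest axis is repeated, a class that includes our example.

For ellipsoids of aspect ratio at most $\Delta$, we show that the optimal target dimension for distortion $1+\varepsilon$ is $\Theta(\varepsilon^{-5/2}\log\Delta\,\log n)$. The upper bound holds for all $n,\Delta\ge2$. The lower bound holds for small $\varepsilon$ when $\Delta\ge\varepsilon^{-2}$ and $n\ge(\varepsilon^{-1}\log\Delta)^{16}$. Both of our lower bounds allow arbitrary maps and target ellipsoids of arbitrary shape.

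## 1 Introduction

Multidimensional scaling (MDS) represents a distance matrix by points in a low-dimensional space. That space is often curved: spheres are used for texture mapping [8], and standard MDS software fits points to quadratic surfaces [6]. For any such family of spaces, a basic question is how many dimensions are needed to represent data that comes from a high-dimensional member of the family.

Agarwal, Phillips and Venkatasubramanian [1] gave an answer for spheres. Alongside their algorithmic framework for MDS, they proved a Johnson-Lindenstrauss (JL) Lemma for geodesic distance, with target dimension $O(\varepsilon^{-2}\log n)$. Since a sphere is locally almost flat, there is no reason to expect a smaller dimension. The room for improvement lies in the class of surfaces.

Ellipsoids are the first class to try. They are linear images of spheres, they are positively curved, and their geodesic distances are Euclidean up to a factor of less than three (Section 5). We may also fit the axes of the target to the data. It is therefore natural to expect the same bound.

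### 1.1 Our Work

We show that the spherical bound fails for ellipsoids in its dependence on both $n$ and $\varepsilon$.

Our lower bounds recover the axes of the target from finitely many distances. Suppose that an ellipsoid has a round waist of radius $1$ and a semi-axis of length $a\gg1$. The tip of this axis is at distance about $a$ from the waist, and its radius of curvature is $1/a$. A few rings of points record the three lengths $1$, $a$ and $1/a$ in their geodesic distances. We prove that any ellipsoid reproducing these distances has an axis about $a$ times as long as its shortest one. One ring for each of many values of $a$ then forces many different axes.

**The exponent 5/2.** The three lengths form an equality case of the Cauchy-Schwarz inequality. An error of $\varepsilon$ in the distances therefore determines the axis up to a factor $1+O(\sqrt\varepsilon)$. This leaves about $\varepsilon^{-1/2}\log\Delta$ distinguishable axis lengths, and we force each to occur $\Omega(\varepsilon^{-2}\log n)$ times. A matching embedding comes from splitting each axis between two neighboring lengths on a grid.

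**Summary of contributions.**

- In Section 5 we prove that any fixed distortion below $\pi/2$ can require dimension $\Omega(\min\{n,\log\Delta\})$. In contrast, dimension $O(\log n)$ suffices for any fixed distortion above $\pi/2$ if the shortest axis is repeated, and for distortion $3$ on every ellipsoid.
- In Section 6 we prove that distortion $1+\varepsilon$ can require dimension $\Omega(\varepsilon^{-5/2}\log\Delta\,\log n)$, for small $\varepsilon$, $\Delta\ge\varepsilon^{-2}$ and $n\ge(\varepsilon^{-1}\log\Delta)^{16}$.
- In Section 7 we prove the matching upper bound for all $n,\Delta\ge2$.

We do not determine the exact distortion threshold when the shortest axis is not repeated, or the optimal exponent of $\varepsilon$ when $\Delta$ is a constant.

## 2 Background and Existing Methods

The JL Lemma [11] states that for any $n$ vectors in Euclidean space, some linear map into dimension $O(\varepsilon^{-2}\log n)$ preserves their norms and pairwise distances within a factor $1\pm\varepsilon$. Larsen and Nelson [12] showed that this dimension is optimal, even for nonlinear maps, unless $\varepsilon$ is nearly as small as $n^{-1/2}$. Alon and Klartag [2] and Jain [10] settled the remaining range.

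Beyond Euclidean space, Magen [14] studied the preservation of angles, the result of [1] covers spheres, and Benjamini and Makarychev [4] treated hyperbolic space. Brinkman and Charikar [5] showed that the lemma has no analogue in $\ell_1$. Naor [16] surveys the area.

**Embeddings of manifolds.** Random projections preserve geodesic distances on a low-dimensional submanifold [3, 7], and lower bounds are known for embedding whole submanifolds in Euclidean space [9]. These results reduce the ambient dimension and keep the dimension of the manifold. Here, as in [1], only $n$ points matter and the dimension of the surface itself must drop. We know of no earlier treatment of this problem for ellipsoids.

**Tools.** We use three known ideas. The first is the spectral argument that long cycles have Euclidean distortion close to $\pi/2$; see Linial and Magen [13]. The second is Milman's theorem on Lipschitz functions on spheres [15]. The third is the Larsen-Nelson set of basis vectors and sparse vectors [12], whose counting argument we adapt in Lemma 6.

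## 3 Definitions

An *ellipsoid* in $\mathbb R^k$, $k\ge2$, is a surface
$$T=\{x: q(x)=b^2\},\qquad q(x)=\langle\Lambda x,x\rangle,$$
where $\Lambda$ is symmetric with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_k>0$. We use coordinates in a corresponding orthonormal eigenbasis $e_1,\dots,e_k$. The *aspect ratio*, the longest axis divided by the shortest, is $\lambda_k^{-1/2}$. The shortest axis is *repeated* if $\lambda_2=1$. The geodesic distance $d_T(x,y)$ is the length of a shortest path on $T$, and $|\cdot|$ is the Euclidean norm.

Let $X$ be a subset of an ellipsoid $E$. A map $f:X\to T$ has *distortion* at most $D$ if, after rescaling $T$,
$$d_E(x,y)\le d_T(f(x),f(y))\le D\,d_E(x,y)\qquad\text{for all }x,y\in X.$$
We always assume that this rescaling has been done. It changes $b$ but not $\Lambda$.

The *depth* of a point $p\in\mathbb R^k$ is $\varphi(p)=b^2-q(p)$. It satisfies
$$\varphi(p+\xi)=\varphi(p)-2\langle\Lambda p,\xi\rangle-q(\xi).\tag{1}$$
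A pair $x,y\in T$ has *midpoint* $m=(x+y)/2$ and *half-chord* $\delta=(x-y)/2$. Since $q(x)=q(y)=b^2$,
$$\langle\Lambda m,\delta\rangle=0,\qquad \varphi(m)=q(\delta)\le|\delta|^2.\tag{2}$$

The *equator* is $T\cap\{x_1=0\}$. Let $\psi(x)$ be the geodesic distance from $x$ to the equator, taken with the sign of $x_1$. A path between the two sides crosses the equator, so $\psi$ is $1$-Lipschitz for $d_T$.

**Notes.** Logarithms are natural. Nearest-point projection onto a convex body does not increase lengths. Hence any curve from $x$ to $y$ along which $q\ge b^2$ has length at least $d_T(x,y)$.

## 4 A Geometric Perspective on Long Geodesics

### 4.1 Two Detours

If the geodesic distance of a pair noticeably exceeds its chord, then the midpoint must be deep and $|\Lambda m|$ must be small. We prove both facts with explicit curves. Define the increasing function
$$F(t)=\int_0^1\sqrt{1+\tau^2t^2}\,d\tau\le 1+t/2 .$$

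**Lemma 1.** *If $x,y\in T$ and $m\ne0$, then $d_T(x,y)\le2|\delta|\,F(|\delta|/|\Lambda m|)$.*

*Proof.* Let $g=\Lambda m$, which is orthogonal to $\delta$, and set
$$h=\frac{q(\delta)\,g-\langle\Lambda\delta,g\rangle\,\delta}{|g|^2}.$$
Then $\langle g,h\rangle=q(\delta)$ and $\langle\Lambda\delta,h\rangle=0$. By Bessel's inequality, $|h|\le|\delta||\Lambda\delta|/|g|\le|\delta|^2/|g|$.

The parabola $p(\tau)=m+\tau\delta+\frac12(1-\tau^2)h$, for $|\tau|\le1$, joins $y$ to $x$. By (2),
$$q(p(\tau))=q(m)+\tau^2q(\delta)+(1-\tau^2)q(\delta)+\tfrac14(1-\tau^2)^2q(h)\ge b^2 .$$
Its length is
$$\int_0^1\big(|\delta-\tau h|+|\delta+\tau h|\big)\,d\tau\le2\int_0^1\sqrt{|\delta|^2+\tau^2|h|^2}\,d\tau\le 2|\delta|F(|\delta|/|g|).\qquad\square$$

**Lemma 2.** *Let $x,y\in T$.*

*(a) If $x_1y_1\ge0$, then $d_T(x,y)\le2|\delta|+2\sqrt{q(\delta)}$ and $d_T(x,y)\le\pi|\delta|$.*

*(b) In all cases $d_T(x,y)\le2|\delta|+2\sqrt{q(\delta)/\lambda_2}$. If $\lambda_2=1$, then $d_T(x,y)\le\pi|\delta|$.*

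*(c) Write $\delta=\delta_1e_1+tu$ with $u\perp e_1$ a unit vector, and let $\mu=q(u)$. Then*
$$\frac{2}{\pi^2}\,d_T(x,y)^2\le2|\delta|^2-(1-\mu)\Big(t^2-\frac{\delta_1^2}{\mu}\Big).$$

*Proof.* Suppose that $q(h)=q(\delta)$, $\langle\Lambda x,h\rangle\ge0$ and $\langle\Lambda y,h\rangle\ge0$. The half-ellipse $p(\tau)=m+\delta\cos\tau+h\sin\tau$, for $0\le\tau\le\pi$, satisfies
$$q(p(\tau))=b^2+2\sin\tau\,\langle\Lambda(m+\delta\cos\tau),h\rangle\ge b^2,$$
because $m+\delta\cos\tau$ lies between $x$ and $y$. Bounding its length by the triangle inequality and by Cauchy-Schwarz gives
$$d_T(x,y)\le2|\delta|+2|h|,\qquad d_T(x,y)^2\le\tfrac{\pi^2}{2}\big(|\delta|^2+|h|^2\big).$$
For (a), take $h=\pm\sqrt{q(\delta)}\,e_1$.

If $\langle\Lambda\delta,h\rangle=0$, then one of $\pm h$ satisfies both sign conditions. For (b), choose such an $h$ in the span of $e_1,e_2$, where $|h|^2\le q(h)/\lambda_2$. For (c), choose $h=\pm(\sqrt\mu\,t\,e_1-\delta_1u/\sqrt\mu)$. It has $\langle\Lambda\delta,h\rangle=0$, $q(h)=q(\delta)$ and $|h|^2=\mu t^2+\delta_1^2/\mu$. $\square$

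### 4.2 Rings and the Hub

Our examples lie on ellipsoids of the form
$$E=\Big\{(v,y_1,\dots,y_J)\in\mathbb R^{M+1}\times(\mathbb R^d)^J:\ |v|^2+\sum_j|y_j|^2/a_j^2=1\Big\},$$
with $M\ge1$ and all $a_j\ge2$. By Lemma 2(b) and (2),
$$|x-x'|\le d_E(x,x')\le|x-x'|+2 .\tag{3}$$
The *waist* of $E$ is the sphere $\mathbb S^M$ on which all $y_j$ vanish. Since $E$ avoids the open unit ball, antipodal points of the waist are at distance $\pi$.

Fix $N\ge2$. A *ring* is a set of $2N$ equally spaced points on a round circle contained in $E$. For a unit vector $z\in\mathbb R^d$ and $0<r<1$, let $R(j,z,r)$ be a ring on the circle
$$v\in\mathbb R^2\times\{0\},\quad|v|=r,\quad y_j=a_j\sqrt{1-r^2}\,z,\quad y_i=0\ \ (i\ne j).$$

In the next two lemmas, $f$ maps a set $X\subset E$ into an arbitrary ellipsoid $T$ with distortion at most $D\le2$. The symbols $\Lambda,q,\varphi$ refer to $T$.

**Lemma 3.** *Every ring of radius $r$ in $X$ has an opposite pair whose images have half-chord $|\delta|\le D(1+N^{-2})r$.*

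*Proof.* Let $x_i$, for $i$ modulo $2N$, be the images in cyclic order, and let $\delta_i=(x_i-x_{i+N})/2$. These vectors sum to zero and satisfy $|\delta_{i+1}-\delta_i|\le D\pi r/N$. The spectral gap of the cycle gives
$$4\sin^2\Big(\frac{\pi}{2N}\Big)\sum_i|\delta_i|^2\le\sum_i|\delta_{i+1}-\delta_i|^2 .$$
Hence some $|\delta_i|$ is at most $Dr\,\frac{\pi/(2N)}{\sin(\pi/(2N))}\le D(1+N^{-2})r$. $\square$

To apply Lemma 2(a) we need such a pair on one side of the equator of $T$, or nearly so. We obtain it by using many rings.

Milman's theorem [15] states that for every $\eta>0$ and $\ell$, if $M$ is large enough, then each $1$-Lipschitz function on $\mathbb S^M$ varies by at most $\eta$ on some great $\ell$-dimensional subsphere. Applying it twice gives $M=M(\eta)$ such that any two $2$-Lipschitz functions on $\mathbb S^M$ vary by at most $\eta/2$ on a common great circle.

By compactness, there is a finite family of great circles with a member inside the $\eta/8$-neighborhood of every great circle. The *hub* consists of one ring on each circle of this family, placed on the waist. It has $O_\eta(N)$ points.

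**Lemma 4.** *If $X$ contains the hub, then the images $x,y$ of some pair of hub points satisfy*
$$d_T(x,y)\ge\pi,\qquad|\delta|\le D(1+N^{-2}),\qquad|\delta_1|\le\eta/2,\qquad\sqrt{q(\delta)}\ge\pi/2-|\delta|-2\eta .$$

*Proof.* The first coordinate of $f$ and the function $\psi\circ f$ are $2$-Lipschitz on the hub. They extend to $2$-Lipschitz functions on $\mathbb S^M$, so both vary by at most $\eta$ on some ring of the hub. Lemma 3 applied to that ring gives the first three inequalities.

If $x_1y_1\ge0$, set $\tilde x=x$. Otherwise $|\psi(x)|\le\eta$, and we let $\tilde x$ be a point of the equator with $d_T(x,\tilde x)\le\eta$. The half-chord of $\tilde x,y$ is within $\eta/2$ of $\delta$, and $\sqrt q$ is $1$-Lipschitz. Lemma 2(a) gives
$$\pi\le\eta+d_T(\tilde x,y)\le3\eta+2|\delta|+2\sqrt{q(\delta)}.\qquad\square$$

## 5 A Threshold at Distortion π/2

**Theorem 1.** *For every $1\le D<\pi/2$ there is $c>0$ with the following property. For all $n,\Delta\ge2$, there is a set of at most $n$ points, on an ellipsoid with repeated shortest axis and aspect ratio at most $\Delta$, such that every embedding of it with distortion at most $D$ into an ellipsoid in $\mathbb R^k$ has $k\ge c\min\{n,\log\Delta\}$.*

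Taking $\Delta=e^n$ gives a lower bound linear in the number of points.

*Proof.* Let $\sigma=\pi/2-D$ and $\eta=\sigma/10$. Choose $N$ with $2N^{-2}\le\eta$, and $K>5$ with $\pi\sqrt{1-5/K}\ge\pi-\eta$. Let $A\ge2K$ be a constant fixed below. Take $d=1$, $a_j=A^j$ and $r_j=K/a_j$. The set $X$ consists of the hub and the rings $R(j,1,r_j)$ for $1\le j\le J$.

*Distances in the source.* Consider a path on $E$ of length at most $\pi r_j$ between opposite points of ring $j$. Its $y$-part is a closed curve, so it stays within $2r_j$ of its starting value. Along the path, therefore,
$$|v|^2\ge r_j^2-4r_j/a_j-4r_j^2/A^2\ge r_j^2(1-5/K).$$
The direction of $v$ turns through an angle of at least $\pi$. Thus opposite points are at distance at least $(\pi-\eta)r_j$.

*Points inside the target.* Let $f:X\to T$ have distortion at most $D$. Let $o$ be the midpoint of the pair from Lemma 4. By (2),
$$\varphi(o)\ge(\sigma-3\eta)^2\ge\sigma^2/4 .$$
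Let $p_j$ be the midpoint of the pair that Lemma 3 gives for ring $j$. Its half-chord has length at most $(D+\eta)r_j\le2r_j$. If $p_j\neq0$, Lemma 1 gives
$$(\pi-\eta)r_j\le2(D+\eta)r_j+4r_j^2/|\Lambda p_j|.$$
So $|\Lambda p_j|\le4r_j/\sigma$ in all cases. Together with (2) and (3), this gives a constant $C$, depending on $D$ but not on $A$, such that
$$|\Lambda p_j|\le C/a_j,\qquad\varphi(p_j)\le C/a_j^2,\qquad|p_j-o|\le Ca_j .\tag{4}$$
Fix $A$ so large that $C/A^2\le\sigma^2/8$ and $7C^2/A<\sigma^2/8$.

*Locating an eigenvalue.* We claim that for each $j<J$, the matrix $\Lambda$ has an eigenvalue in
$$I_j=[A^{-2}a_j^{-2},\,A\,a_j^{-2}].$$
Suppose not, and write $g=\Lambda p_j$ and $\xi=o-p_j$. By (1),
$$\sigma^2/8\le\varphi(o)-\varphi(p_j)=\sum_i\big(-2g_i\xi_i-\lambda_i\xi_i^2\big).\tag{5}$$
Each term is at most $g_i^2/\lambda_i$. By (4), the terms with $\lambda_i$ above $I_j$ sum to at most $C^2/A$.

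Let $\Pi$ be the projection onto the coordinates with $\lambda_i$ below $I_j$. Comparing with the next ring,
$$|\Pi g|\le|\Lambda p_{j+1}|+A^{-2}a_j^{-2}\,|p_j-p_{j+1}|\le\frac{3C}{Aa_j}.$$
These terms therefore sum to at most $2|\Pi g||\xi|\le6C^2/A$. The right side of (5) is at most $7C^2/A$, a contradiction.

The intervals $I_j$ with $j$ odd are disjoint, so $k\ge\lfloor J/2\rfloor$. The set has $O_D(J)$ points and the aspect ratio is $A^J$. We may thus take $J=\Omega_D(\min\{n,\log\Delta\})$ once this minimum exceeds a constant. Below that constant the theorem is trivial for small $c$. $\square$

Above the threshold, the data can be flattened and reduced in the usual way.

**Theorem 2.** *Let $X$ be a set of $n\ge2$ points on an ellipsoid $E$. Then $X$ embeds with distortion at most $3$ in a sphere of dimension $O(\log n)$. If the shortest axis of $E$ is repeated and $0<\varepsilon\le1/2$, then $X$ embeds with distortion at most $\pi/2+\varepsilon$ in a sphere of dimension $O(\varepsilon^{-2}\log n)$.*

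*Proof.* A finite subset of $\mathbb R^k$ embeds in a large $k$-dimensional sphere with distortion arbitrarily close to $1$. By the JL Lemma, it suffices to embed $E$ in Euclidean space with distortion at most $2.9$ in general, and at most $\pi/2$ when $\lambda_2=1$. In the second case the identity map works, by Lemma 2(b).

In general, let $\alpha=\pi/2$ and $\beta=1/2+\pi/4$. We claim that
$$d_E(x,y)\le\alpha|x-y|+\beta|\psi(x)-\psi(y)| .$$
For points on the same side of the equator, this follows from Lemma 2(a). Otherwise, move the point nearer the equator onto it, through a distance of at most $|\psi(x)-\psi(y)|/2$, and then apply Lemma 2(a).

Both $x\mapsto x$ and $\psi$ are $1$-Lipschitz. By Cauchy-Schwarz, the map $x\mapsto(\sqrt\alpha\,x,\sqrt\beta\,\psi(x))$ has distortion at most $\alpha+\beta<2.9$. $\square$

## 6 A Lower Bound for Small Distortion

**Theorem 3.** *There are absolute constants $\varepsilon_0,c>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $\Delta\ge\varepsilon^{-2}$ and $n\ge(\varepsilon^{-1}\log\Delta)^{16}$. There is a set of at most $n$ points, on an ellipsoid of aspect ratio at most $\Delta$, such that every embedding of it with distortion at most $1+\varepsilon$ into an ellipsoid in $\mathbb R^k$ has*
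$$k\ge c\,\varepsilon^{-5/2}\log\Delta\,\log n .$$

The proof needs two lemmas. The first shows that Lemma 1 is nearly an equality at the tip of a long axis of $E$.

**Lemma 5.** *Opposite points of $R(j,z,1/a_j)$ are at distance at least $2F(1)/a_j$ in $E$.*

*Proof.* Write $a=a_j$, and let $\Lambda_E,q_E$ be the matrix and the form of $E$. The two points span a $\Lambda_E$-invariant plane, which meets $E$ in an ellipse with semi-axes $1$ and $a$. Let $\gamma:[0,\ell]\to E$ be the unit-speed arc of this ellipse that joins them over the nearby tip. Then
$$\ell=2\int_0^{1/a}\sqrt{1+\frac{a^2v^2}{1-v^2}}\,dv,\qquad\text{so}\qquad\frac{2F(1)}a\le\ell\le\frac{2\sqrt{7/3}}a<\frac\pi a .$$

It remains to show that $\gamma$ is a shortest path. We have $\gamma''=-\kappa\Lambda_E\gamma$ with $\kappa=q_E(\gamma')/|\Lambda_E\gamma|^2$. On this ellipse $|\Lambda_E\gamma|\ge1/a$, so $0\le\kappa\le a^2\le\pi^2/\ell^2$.

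Parametrize a competing path on $E$ at constant speed on $[0,\ell]$, and write it as $\gamma+\xi$. Then $\xi$ vanishes at both ends, and $2\langle\Lambda_E\gamma,\xi\rangle=-q_E(\xi)$. Integration by parts and Wirtinger's inequality give
$$\int_0^\ell|\gamma'+\xi'|^2=\ell+\int_0^\ell\big(|\xi'|^2-\kappa\,q_E(\xi)\big)\ge\ell .$$
So the competing path has speed at least $1$. $\square$

The second lemma strengthens the Euclidean lower bound of [12]. The vectors need only lie within a constant distance of the subspace, however small the error $\gamma$ is.

**Lemma 6.** *Let $0<\gamma\le1/200$ and $d\ge\gamma^{-4}$. There is a set $Z=-Z$ of at most $4d^3$ unit vectors in $\mathbb R^d$ with the following property. Suppose that vectors $(u_z)_{z\in Z}$ and a subspace $V$ of a Euclidean space satisfy*
$$|\langle u_z,u_{z'}\rangle-\langle z,z'\rangle|\le\gamma,\qquad\operatorname{dist}(u_z,V)\le1/10\qquad\text{for all }z,z'\in Z.$$
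*Then $\dim V=\Omega(\gamma^{-2}\log d)$.*

*Proof.* Let $s=\lfloor(100\gamma)^{-2}\rfloor\ge4$ and $k_0=\lfloor s\log d/40\rfloor$. Note that $d\ge16s^2$ and $k_0\le d$. Let $\Sigma$ be the set of vectors in $\mathbb R^d$ with exactly $s$ nonzero entries, each $\pm1/\sqrt s$. Give $\Sigma$ the uniform probability measure, which has covariance $I/d$. For fixed $z\in\Sigma$, a vector $z'\in\Sigma$ with $\langle z,z'\rangle\ge1/2$ shares at least half of its support with $z$. Hence
$$\Pr_{z'}\big[\langle z,z'\rangle\ge1/2\big]\le2^s(s/d)^{s/2}\le d^{-s/4}.\tag{6}$$

*Choosing $Z$.* Consider matrices $\tilde G\in\mathbb R^{k_0\times d}$ and $\tilde B\in\mathbb R^{d\times d}$ whose entries are multiples of $d^{-2}$ in $[-2,2]$. Call the pair *admissible* if
$$W=\{x\in\Sigma:\ |\tilde Gx|\le5,\ \ x^{\mathsf T}\tilde Bx\le1/20\}$$
has measure at least $5/8$. Call $z\in W$ *represented* if some $p\in\mathbb R^{k_0}$ with $|p|\le2$ satisfies
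$$|\langle p,\tilde Gx\rangle-\langle z,x\rangle|\le1/10\qquad\text{for all }x\in W.\tag{7}$$
Suppose that $z,z'$ are represented by points within $1/20$ of each other. Taking $x=z$ in both instances of (7) gives $\langle z,z'\rangle\ge1-\frac2{10}-\frac5{20}>\frac12$.

The ball of radius $2$ is covered by $161^{k_0}$ balls of radius $1/40$. By (6), the represented vectors have measure at most $161^{k_0}d^{-s/4}\le1/8$. So for an admissible pair, the unrepresented vectors of $W$ have measure at least $1/2$.

There are at most $(5d^2)^{2d^2}<2^{d^3}$ pairs. By a union bound over $d^3$ independent samples, some set of at most $d^3$ vectors contains an unrepresented vector of $W$ for every admissible pair. Let $Z$ consist of these vectors, the standard basis, and their negatives.

*The lower bound.* Suppose that $\dim V\le k_0$, and identify $V$ with a subspace of $\mathbb R^{k_0}$. Let $P$ be the projection onto $V$, let $Q=I-P$, and define $U$ by $Ue_i=u_{e_i}$. Put $G=PU$ and $B=(QU)^{\mathsf T}QU$. Round their entries to obtain $\tilde G$ and $\tilde B$, with errors of operator norm at most $1/d$.

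For random $x\in\Sigma$ we have $\mathbb E|Gx|^2\le2$ and $\mathbb E\,x^{\mathsf T}Bx\le1/100$. By Markov's inequality, with probability at least $5/8$ both $|Gx|\le4$ and $x^{\mathsf T}Bx\le1/25$. Thus the rounded pair is admissible.

For $x\in W$ we have $|QUx|^2\le1/20+1/d\le1/16$. For $z\in Z$ we also have $|\langle u_z,Ux\rangle-\langle z,x\rangle|\le\gamma\sqrt s\le1/100$. Therefore
$$|\langle Pu_z,\tilde Gx\rangle-\langle z,x\rangle|\le\frac1{100}+\frac1{10}\cdot\frac14+\frac2d\le\frac1{10}.$$
Every vector of $Z\cap W$ is represented, which contradicts the choice of $Z$. $\square$

*Proof of Theorem 3.* Take $\eta=1/100$, $N=\lceil\varepsilon^{-1/2}\rceil$ and $\varepsilon_0\le10^{-3}$. For now, let the $a_j\ge1/\varepsilon$ be arbitrary, and let $Z=-Z$ be any finite set of unit vectors in $\mathbb R^d$. The set $X$ consists of the hub and all rings $R(j,z,1/a_j)$ with $z\in Z$.

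Let $f:X\to T$ have distortion at most $1+\varepsilon$. All implied constants below are absolute. In particular, they do not depend on $Z$ or on the $a_j$, which we choose at the end.

*The hub.* Take the pair from Lemma 4, and let $o$ be its midpoint. Then $|\delta|\le1+3\varepsilon$, $|\delta_1|\le1/200$ and $q(\delta)\ge0.29$. In the notation of Lemma 2(c), $\mu t^2=q(\delta)-\delta_1^2\ge0.28$. Hence $t^2\ge0.28$ and $\mu\ge1/4$, and that lemma gives
$$2\le2|\delta|^2-(1-\mu)/4 .$$
It follows that $|\delta|\ge1$ and $\mu\ge1-O(\varepsilon)$. Since $\lambda_2\ge\mu$ and $q(\delta)\ge\mu|\delta|^2$,
$$\lambda_2\ge1/4,\qquad\varphi(o)\ge1-O(\varepsilon).\tag{8}$$

*The tips.* Fix $j$ and write $a=a_j$. For $z\in Z$, let $p_z$ be the midpoint of the pair that Lemma 3 gives for $R(j,z,1/a)$. Its half-chord satisfies $|\delta|\le(1+3\varepsilon)/a$. If $p_z\ne0$, Lemmas 1 and 5 give
$$F(|\delta|/|\Lambda p_z|)\ge F(1)/(1+3\varepsilon).$$
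As $F$ is increasing and $F'(1)>0$, its argument is at least $1-O(\varepsilon)$. So in all cases
$$|\Lambda p_z|\le(1+O(\varepsilon))/a,\qquad0\le\varphi(p_z)\le4\varepsilon^2 .\tag{9}$$

*Straight-line distances.* Let $x$ and $x'$ be endpoints of the pairs chosen for $z$ and $z'$. They are within $2/a$ of $p_z$ and $p_{z'}$. By (3) and $a\ge1/\varepsilon$,
$$d_T(x,x')=a|z-z'|+O(\varepsilon a).$$
By (9), $q(x-x')\le|\Lambda(x-x')|\,|x-x'|=O(1)$. Lemma 2(b) and (8) then give $d_T(x,x')=|x-x'|+O(1)$. Using (3) also for the distance to the hub, we obtain
$$|p_z-p_{z'}|=a\big(|z-z'|+O(\varepsilon)\big),\qquad|p_z-o|\le a(1+O(\varepsilon)).\tag{10}$$
Define $u_z=(p_z-p_{-z})/(2a)$. We have the identity
$$8a^2\langle u_z,u_{z'}\rangle=|p_z-p_{-z'}|^2+|p_{-z}-p_{z'}|^2-|p_z-p_{z'}|^2-|p_{-z}-p_{-z'}|^2 .$$
So there is an absolute constant $C_1\ge1$ with
$$|\langle u_z,u_{z'}\rangle-\langle z,z'\rangle|\le C_1\varepsilon .\tag{11}$$

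*Approximate eigenvectors.* Fix $z$, and put
$$u=u_z,\qquad w=a^2\Lambda u,\qquad\bar p=(p_z+p_{-z})/2,\qquad\beta=a|\Lambda\bar p| .$$
Since $p_{\pm z}=\bar p\pm au$ and $|u|^2=1+O(\varepsilon)$, the parallelogram law applied to (9) and (10) gives
$$\beta^2+|w|^2\le1+O(\varepsilon),\qquad|\bar p-o|=O(a\sqrt\varepsilon).$$
By (1) and (9),
$$\varphi(\bar p)=\tfrac12\big(\varphi(p_z)+\varphi(p_{-z})\big)+a^2q(u)=\langle w,u\rangle+O(\varepsilon).$$
By (1) again, $\varphi(o)\le\varphi(\bar p)+O(\beta\sqrt\varepsilon)$. With (8), this shows that $\langle w,u\rangle\ge1-O(\varepsilon)-O(\beta\sqrt\varepsilon)$. Consequently
$$|w-u|^2=|w|^2+|u|^2-2\langle w,u\rangle\le O(\varepsilon)+O(\beta\sqrt\varepsilon)-\beta^2\le O(\varepsilon).$$
In other words, there is an absolute constant $C_2\ge1$ with
$$|(a_j^2\Lambda-I)u_z|\le C_2\sqrt\varepsilon .\tag{12}$$

*Counting dimensions.* Let $\zeta=10C_2\sqrt\varepsilon$, which is at most $1/4$ for small $\varepsilon_0$. Let $V_j$ be spanned by the eigenvectors of $\Lambda$ with $|a_j^2\lambda_i-1|\le\zeta$. By (12), the vectors $u_z$ constructed for the index $j$ are within $1/10$ of $V_j$.

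Now choose $a_j=\varepsilon^{-1}(1+2\zeta)^j$ for all $j\ge1$ with $a_j\le\Delta$. Since $\Delta\ge\varepsilon^{-2}$, there are $J=\Theta(\varepsilon^{-1/2}\log\Delta)$ such indices. Their eigenvalue ranges are disjoint, so the $V_j$ are mutually orthogonal.

Take $d=\lceil n^{1/4}\rceil\ge\varepsilon^{-4}$, and take $Z$ from Lemma 6 with $\gamma=C_1\varepsilon$. For small $\varepsilon_0$,
$$|X|=O(NJd^3)=O(n^{3/4}\varepsilon^{-1}\log\Delta)\le n .$$
By (11) and Lemma 6,
$$k\ge\sum_{j=1}^J\dim V_j=\Omega(J\varepsilon^{-2}\log n)=\Omega(\varepsilon^{-5/2}\log\Delta\,\log n).\qquad\square$$

## 7 A JL Lemma for Ellipsoidal Data

**Theorem 4.** *Let $n,\Delta\ge2$ and $0<\varepsilon\le1/2$. Any $n$ points on an ellipsoid of aspect ratio at most $\Delta$ embed with distortion at most $1+\varepsilon$ in an ellipsoid in $\mathbb R^k$, where $k=O(\varepsilon^{-5/2}\log\Delta\,\log n)$.*

We will reduce the number of distinct eigenvalues, and then apply the spherical JL Lemma of [1] in each eigenspace. We use that lemma without rescaling: *any $n$ unit vectors can be mapped to unit vectors in dimension $O(\varepsilon^{-2}\log n)$ so that each angle changes by a factor of at most $1+\varepsilon$.*

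To obtain this form, take an orthonormal basis of each plane spanned by two of the vectors, and apply the JL Lemma to all of these bases. The resulting linear map has condition number $1+O(\varepsilon)$ on each plane. After normalization, it changes the length of every arc in that plane by at most this factor.

The following lemma lets us treat the eigenspaces separately.

**Lemma 7.** *Let $E$ and $\tilde E$ both be given by an equation $\sum_j\theta_j|x_j|^2=b^2$, where the blocks $x_j$ may have different dimensions in the two ellipsoids. Let $x,y\in E$, let $\tilde x,\tilde y\in\tilde E$, and let $K\ge1$. Suppose that each block is either unchanged, or has dimension at least $2$ in $\tilde E$ and satisfies*
$$|\tilde x_j|=|x_j|,\qquad|\tilde y_j|=|y_j|,\qquad\angle(\tilde x_j,\tilde y_j)\le K\angle(x_j,y_j).$$
*(The last condition is omitted if $x_j$ or $y_j$ is zero.) Then $d_{\tilde E}(\tilde x,\tilde y)\le K\,d_E(x,y)$.*

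*Proof.* Let $\gamma$ be a shortest path from $x$ to $y$, and let $r_j=|\gamma_j|$. Keep the unchanged blocks of $\gamma$. In every other block we set $\tilde\gamma_j=r_j\tilde\omega_j$ for a unit vector function $\tilde\omega_j$, so that $\tilde\gamma$ lies on $\tilde E$.

If $r_j$ vanishes at some time, let $\tilde\omega_j$ point along $\tilde x_j$ before that time and along $\tilde y_j$ after it, using any direction for a zero vector. Then $|\tilde\gamma_j'|=|r_j'|\le|\gamma_j'|$ almost everywhere.

Otherwise $\omega_j=\gamma_j/r_j$ is a spherical path of length at least $\angle(x_j,y_j)$. Let $\tilde\omega_j$ follow a shortest great arc between the new directions, at a speed proportional to $|\omega_j'|$. The ratio of speeds is at most $K$, so
$$|\tilde\gamma_j'|^2=r_j'^2+r_j^2|\tilde\omega_j'|^2\le K^2|\gamma_j'|^2.\qquad\square$$

*Proof of Theorem 4.* It suffices to achieve distortion $1+O(\varepsilon)$.

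*Rounding.* Round each eigenvalue up to a power of $e^{-\varepsilon}$ by rescaling its coordinate. This changes lengths by a factor of at most $e^{\varepsilon/2}$ and leaves $O(\varepsilon^{-1}\log\Delta)$ distinct eigenvalues. Call the result $E$. If no eigenvalue is repeated, we are done. Otherwise let $\theta$ be the largest repeated eigenvalue. Only $O(\varepsilon^{-1}\log\Delta)$ coordinates have larger eigenvalues, and we leave these unchanged.

*Splitting.* Define a grid by
$$t_0=0,\qquad t_{i+1}=t_i+\sqrt{\varepsilon(\varepsilon+\tau_i)},\qquad\tau_i=\min\{t_i,1\}.$$
By induction, $t_i\ge\varepsilon i^2/9$ until the sequence passes $1$. After that, each step is at least $\sqrt\varepsilon$. So the grid passes $2\log\Delta$ within $O(\varepsilon^{-1/2}\log\Delta)$ steps.

Consider a coordinate $\alpha$ with eigenvalue $\lambda<\theta$. Choose $i$ so that $\lambda$ lies between $\lambda_-=\theta e^{-t_{i+1}}$ and $\lambda_+=\theta e^{-t_i}$. Introduce a new coordinate $\xi$, and replace the term $\lambda\alpha^2$ by
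$$\lambda\alpha^2+2\beta\alpha\xi+(\lambda_-+\lambda_+-\lambda)\xi^2,\qquad\beta=\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)} .\tag{13}$$
This form has trace $\lambda_-+\lambda_+$ and determinant $\lambda_-\lambda_+$, so its eigenvalues are $\lambda_\pm$.

Doing this for all such coordinates gives an ellipsoid $E'$ whose eigenvalues at or below $\theta$ all have the form $\theta e^{-t_i}$. It contains $E$ as the section where the new coordinates vanish. Hence $d_{E'}\le d_E$ on $E$.

*Bounding the shortcuts.* The form (13) equals
$$\lambda(\alpha+\nu\xi)^2+\theta(\rho\xi)^2,\qquad\nu=\frac\beta\lambda,\quad\rho^2=\frac{\lambda_-\lambda_+}{\lambda\theta}.$$
Let $\hat E$ be obtained from $E$ by adding the same new coordinates, each with eigenvalue $\theta$. The linear map $L$ that sends each pair $(\alpha,\xi)$ to $(\alpha+\nu\xi,\rho\xi)$ carries $E'$ onto $\hat E$ and fixes $E$.

Each step of the grid is at most $1$, so
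$$\nu\le\tfrac12\big(e^{t_{i+1}-t_i}-1\big)\le\sqrt{\varepsilon(\varepsilon+\tau_i)},\qquad\rho^2\le e^{-t_i}\le1-\tau_i/2 .$$
In particular, $(1+\frac1{2\varepsilon})\nu^2\le\tau_i/2+2\varepsilon$. Therefore
$$(\alpha+\nu\xi)^2+\rho^2\xi^2\le(1+2\varepsilon)\alpha^2+\Big[\Big(1+\frac1{2\varepsilon}\Big)\nu^2+\rho^2\Big]\xi^2\le(1+2\varepsilon)(\alpha^2+\xi^2),$$
and $L$ has norm at most $1+\varepsilon$.

The eigenvalue $\theta$ is already repeated in $E$. So Lemma 7, applied from $\hat E$ to $E$ with $K=1$, gives $d_E\le d_{\hat E}$ on $E$. Altogether, on $E$ we have
$$d_E\le d_{\hat E}\le(1+\varepsilon)\,d_{E'}\le(1+\varepsilon)\,d_E .$$

*Projecting.* Let $k_1=O(\varepsilon^{-2}\log n)$, with $k_1\ge2$, be the dimension in the spherical JL Lemma. In each eigenspace of $E'$ of dimension greater than $k_1$, apply that lemma to the directions of the nonzero blocks of the data, and keep their norms. By Lemma 7, applied in both directions, each geodesic distance changes by a factor of at most $1+\varepsilon$. The final dimension is
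$$O(\varepsilon^{-1}\log\Delta)+k_1\cdot O(\varepsilon^{-1/2}\log\Delta)=O(\varepsilon^{-5/2}\log\Delta\,\log n).\qquad\square$$
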